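\documentclass[11pt]{article}

\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{enumitem,xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\whp}{with high probability\xspace}
\newcommand{\cclique}{\textsf{Congested Clique}\xspace}
\newcommand{\ncclique}{\textsf{Node Congested Clique}\xspace}
\newcommand{\EP}{\textsf{EREW PRAM}\xspace}
\newcommand{\SF}{\textsf{SF}\xspace}
\newcommand{\MSF}{\textsf{MSF}\xspace}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}:}

\title{The MSF Problem in $\bigO(\log^{3/2} n\,\log\log n)$ Rounds\\
of the Node Congested Clique Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
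\maketitle

\begin{abstract}
In the \ncclique model of Augustine et al.\ \cite{Aug}, also called the Node-Capacitated Clique, each of $n$ nodes knows its incident edges and may exchange $\bigO(\log n)$ messages of $\bigO(\log n)$ bits per round. Nowicki \cite{Now} gave an $\bigO(\log^2 n\lceil\log\Delta/\log\log n\rceil)$ round algorithm for the Minimum Spanning Forest (\MSF) problem in graphs of maximum degree $\Delta$. In general graphs this is $\bigO(\log^3 n/\log\log n)$.

We compute the exact \MSF of any graph in $\bigO(\log^{3/2}n\,\log\log n)$ rounds, \whp. This improves the previous bound for every $\Delta$. It also improves the $\bigO(\log^2 n)$ bound of \cite{Now} for the unweighted Spanning Forest (\SF) problem.

\noindent The main ingredients are:
\begin{itemize}
\item a version of the Karger--Klein--Tarjan sampling lemma that is sensitive to the sizes of components, and its extension to samples induced by a random colouring of the nodes,
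\item a protocol that lets a node search among its outgoing sampled edges in $\bigO(1)$ rounds per query, however large its component is,
\item a way to perform $\sqrt{\log n}$ dependent steps of sketch decoding in $\bigO(\log n)$ rounds.
\end{itemize}
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A rule of thumb in networking says that the cheapest message is the one that is never sent. In an overlay network this rule becomes a constraint. A machine can address any other machine, but it can talk to only a few of them at a time. If the input is a dense graph, then almost all of its edges can never be sent anywhere.

The \cclique model of Lotker et al.\ \cite{Lot} has no such constraint, and there the \MSF can be found in $\bigO(1)$ rounds \cite{JN}. Augustine et al.\ \cite{Aug} introduced the \ncclique model, which limits the traffic of each node, and gave an $\bigO(\log^4 n)$ round \MSF algorithm for it. Nowicki \cite{Now} used the random sampling of Karger, Klein and Tarjan \cite{KKT} to obtain $\bigO(\log^2 n\lceil\log\Delta/\log\log n\rceil)$ rounds, and solved the \SF problem in $\bigO(\log^2 n)$ rounds. We know of no later improvement for general graphs.

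All these algorithms for the \ncclique run $\Theta(\log n)$ phases of Bor\r{u}vka's algorithm, and every phase aggregates data over whole components. This alone costs about $\log^2 n$ rounds. In this paper we give an \MSF algorithm that needs only $\bigO(\sqrt{\log n}\,\log\log n)$ such global steps, and $\bigO(\log^{3/2}n\,\log\log n)$ rounds in total.

\subsection{Related results / models}
The closest work is \cite{Now}. We take from it the routing protocol, the use of \EP algorithms on sparse instances, and the plan of raising a sampling rate step by step. Finding light edges with sketches of components is due to Pemmaraju and Sardeshmukh \cite{PS}, and graph sketches are due to Ahn, Guha and McGregor \cite{AGM}.

Several other known ideas appear in our protocols. Becker et al.\ \cite{Bec} reconstruct sparse graphs by repeatedly decoding and subtracting power sums. King, Kutten and Thorup \cite{KKuT} find a lightest outgoing edge by searching over weights with sketches. In \cite{Aug} a node identifies some of its neighbours by subtracting what the other neighbours report. Sampling through a random partition of the nodes is used for matchings by Czumaj et al.\ \cite{Czu}, and small vertex covers are recovered from linear sketches by Chitnis et al.\ \cite{Chi}.

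In the $\mathsf{HYBRID}_0$ model nodes can also use all input edges in every round, but they can address only the IDs they have learned. There the exact \MSF is known to be computable in $\bigO(\log^2 n)$ rounds \cite{FHS}, and in $\bigO(k\log n)$ rounds if there are $k$ distinct weights \cite{HKI}. These algorithms communicate over all edges, so they do not apply here.

\subsection{\ncclique}
The model is as follows:
\begin{itemize}
\item there are $n$ nodes, with IDs $1,\dots,n$, which work in synchronous rounds,
\item in one round a node may send and receive $\bigO(\log n)$ messages, each consisting of one \emph{word} of $\bigO(\log n)$ bits,
\item local computation is unrestricted, and nodes have private random bits.
\end{itemize}
We count any violation of the capacity as a failure of the algorithm. \emph{With high probability} means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance. We assume that $n$ is sufficiently large.

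The algorithms of \cite{Now} need only near-linear local time per round. Ours does not have this property, as it uses exhaustive search in Lemma~\ref{l:newman} and in Theorem~\ref{t:essential}.

\subsection{Spanning Forests in the \ncclique model}
The input is a simple graph $G=(V,E)$ on the set of nodes, with weights $w(e)$ of $\bigO(\log n)$ bits. Every node knows its incident edges and their weights. As in \cite{Aug,Now}, each edge of the \MSF has to be output by at least one endpoint. After appending IDs to the weights, we may assume that the weights are distinct positive integers bounded by $n^{\bigO(1)}$, and that $w(e)$ determines $e$. Logarithms are binary, and throughout the paper
\[
\lambda=\lceil\log n\rceil,\qquad x=\lceil\sqrt{\lambda}\,\rceil .
\]

\section{High level description of the results}

The paper has three parts.

\subsection{Communication primitives}
Aggregating over a component takes $\bigO(\lambda)$ rounds. Once all known fragments of the \MSF have $2^{\Omega(x)}$ nodes, the sampled edges we work with are far fewer than the nodes. The spare capacity lets us run operations in which at most $2^{\bigO(x)}$ requests meet in $\bigO(x)$ rounds. Section~\ref{s:tools} provides both kinds of operations.

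\subsection{Sparse recovery and sampling}
We view a forest as a process in which edges appear in the order of weight. The \emph{class} of a component is roughly the logarithm of its size. After sampling with probability $p$, a component may still have many light edges, as the centre of a star does. However, only $\bigO(\lambda/p)$ of them lead to components of the same or a higher class. So light edges can be decoded class by class, if we subtract each decoded edge from the sketch at its other end. Section~\ref{s:recovery} does this for a \emph{block} of $x$ consecutive classes in $\bigO(\lambda)$ rounds.

\subsection{Minimum Spanning Forest algorithm}
Section~\ref{s:mst} gives two ways to raise the sampling rate. The first doubles it in all blocks at once. It gets from rate $2^{-\bigO(x)}$ to rate $1$ in $\bigO(x)$ global steps.

The second, a \emph{sweep}, works for smaller rates. It raises the rate from $p$ to about $p^{39/40}$, with $\bigO(1)$ global steps per block. A sweep colours the nodes at random and samples only monochromatic edges. The sampled edges of one colour that leave one component then have a vertex cover of size $\bigO(x)$. Hence the component can list all sampled internal edges at the nodes of the cover. With this list stored in the network, these nodes can search for outgoing edges without involving the component again.

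\section{Basic protocols}\label{s:tools}

\subsection{Randomness}
We describe the algorithm as if all nodes shared a long random string. In particular, both endpoints of an edge know all random values attached to it. Newman's argument \cite{New} removes this assumption.

\begin{lemma}\label{l:newman}
Suppose a protocol with shared randomness runs in $r$ rounds and fails with probability at most $n^{-c}$ on every input. Then there is a protocol with private randomness that runs in $r+\bigO(\lambda)$ rounds and fails with probability at most $2n^{-c}$.
\end{lemma}
\begin{proof}
There are $2^{n^{\bigO(1)}}$ inputs. By Hoeffding's inequality and the union bound, there is a list of $n^{\bigO(1)}$ strings such that, for every input, at most a $2n^{-c}$ fraction of them cause a failure. Every node computes the lexicographically first such list. Node $1$ picks a random position in the list and broadcasts it along a binary tree.
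\end{proof}

We use Chernoff bounds in the following form. Consider $n^{\bigO(1)}$ adaptively chosen trials, each of which succeeds with probability $\pi$ conditioned on the past. With high probability, for every $m$, the number of successes in the first $m$ trials lies between
\begin{equation}\label{e:chernoff}
\pi m/2-\bigO(\lambda)\qquad\text{and}\qquad 2\pi m+\bigO(\lambda).
\end{equation}
Also, if $m$ balls are thrown into at least $2^xm$ bins, then a given bin gets $k$ or more balls with probability at most $2^{-xk}$. So it gets $\bigO(x)$ balls \whp.

Every forest and edge set below is defined independently of the protocol that computes it, and every protocol uses fresh random bits for its own purposes. We may therefore analyse each protocol on the correct input and take a union bound. All statements about protocols hold \whp.

\subsection{Routing and simulation}
\begin{theorem}[\cite{Now}]\label{t:routing}
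If every node is the source and the destination of $\bigO(\lambda)$ words, then all these words can be delivered in $\bigO(1)$ rounds.
\end{theorem}

As in \cite{Now}, it follows that one step of an \EP with $\bigO(n\lambda)$ processors takes $\bigO(1)$ rounds. Memory of polynomial size is allowed, because we can assign each memory cell to a random node, which then gets $\bigO(\lambda)$ requests per step.

On an \EP with a linear number of processors, logarithmic time suffices for prefix sums, sorting \cite{Col}, rooting a forest \cite{TV} and finding the \MSF \cite{CHL}. We can thus solve these problems for $\bigO(n\lambda)$ items in $\bigO(\lambda)$ rounds. A node may initially hold $\bigO(\lambda^2)$ of the items, since prefix sums let us spread them evenly in $\bigO(\lambda)$ rounds.

\begin{lemma}\label{l:sum}
Suppose every node holds $\bigO(\lambda)$ items, each consisting of a key and a vector of $\bigO(\lambda)$ words. In $\bigO(\lambda)$ rounds, every holder of a key can learn the sum of all vectors with this key, and one holder of each key can be chosen as its leader.
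\end{lemma}
\begin{proof}
Sort the keys and arrange the items with equal keys into a binary tree of depth $\bigO(\lambda)$. Send the coordinates up and then down this tree, one after another in a pipeline. Each item handles $\bigO(1)$ words per step, so Theorem~\ref{t:routing} applies.
\end{proof}

If all vectors with a given key but one are zero, this protocol is a multicast.

\subsection{Other communication primitives}
An \emph{agent} is a virtual processor with a name of $\bigO(\lambda)$ bits. A shared random function assigns every name to a node that simulates it. Consider a step in which at most $n/2^x$ agents communicate, each of them sending and receiving $\bigO(x)$ words, and in which every node sends and receives $\bigO(\lambda)$ words of its own. Every node simulates $\bigO(x)$ of these agents, so the step takes $\bigO(1)$ rounds by Theorem~\ref{t:routing}. We use agents only in such steps.

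A \emph{cell} is either an agent that stores one word (initially zero), or one of $\bigO(\lambda)$ distinguished words of a node.

\begin{lemma}\label{l:access}
Suppose each of at most $n/4^x$ agents wants to read a cell or add a value to it, and no cell gets more than $\kappa\le n$ requests, where $\kappa$ is known. All requests can be served in $\bigO(x+\log\kappa)$ rounds.
\end{lemma}
\begin{proof}
Attach to each cell a complete binary tree of agents, of depth $x+\lceil\log\kappa\rceil$. Each request goes to a random leaf, so every leaf gets $\bigO(x)$ requests. Requests are merged on the way to the root, and answers return along the same paths. In each step the number of communicating agents is at most twice the number of requests.
\end{proof}

An agent can hand $\lambda^{\bigO(1)}$ requests, described by $\bigO(1)$ words, to auxiliary agents in $\bigO(\log\lambda)$ rounds. It can collect $\bigO(\lambda)$ answers in $\bigO(x)$ rounds. We call a set \emph{tiny} if it has at most $n/2^{10x}$ elements. We can afford $2^{5x}\lambda^{\bigO(1)}$ agents and requests for each element of a tiny set.

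\begin{problem}[lookup]
Every node has a \emph{record} of $\bigO(\lambda)$ words. There is an unknown tiny multiset $E'$ of edges. Agents hold a \emph{pilot}, which contains each element of $E'$ independently with probability $4^{-x}$. Later, batches of distinct elements of $E'$ are given to distinct agents. Each of these agents has to learn the records of both endpoints of its edge.
\end{problem}

\begin{theorem}\label{t:lookup}
After $\bigO(\lambda)$ rounds of preprocessing, every batch can be served in $\bigO(x)$ rounds.
\end{theorem}
\begin{proof}
Compute the number $m(v)$ of pilot edges at each node $v$, by Lemma~\ref{l:access} with $\kappa=n$. By \eqref{e:chernoff}, at most $8^x\max\set{1,m(v)}$ elements of $E'$ are incident to $v$. If $m(v)\ge1$, let $k(v)$ be the least integer $k\ge0$ with $m(v)\le2^{kx}$. Then $k(v)\le x$. Using binary trees, copy the record of $v$ to the agents $(v,k(v),i)$ for $1\le i\le2^{(k(v)+4)x}$. This takes $\bigO(\lambda)$ rounds and creates at most $2^{5x}m(v)$ copies.

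An agent that needs the record of $v$ tries $k=x,x-1,\dots,0$. For each $k$ it asks the agent $(v,k,i)$, for a random $i\le2^{(k+4)x}$, whether it has a copy, and it stops at the first copy found. At most $2^{(k+3)x}$ agents try a given pair $(v,k)$, so every agent gets $\bigO(x)$ questions.

Finally the agent reads the copy it found. If it found none, then $m(v)=0$, and it reads the record from $v$. In both cases Lemma~\ref{l:access} applies with $\kappa=8^x$.
\end{proof}

\section{Edge sampling / recovery}\label{s:recovery}

The algorithm works in \emph{stages}. A stage has parameters $a<b$, both multiples of $x$. It starts with a subforest $B$ of the \MSF in which every tree has at least $2^a$ nodes or spans a connected component of $G$. It ends with such a forest for $2^b$. The first stage has $(a,b)=(0,40x)$. Each later stage has $40x\le a\le\lambda$ and $b=2a$. All definitions below refer to one stage.

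\subsection{Known results on sparse recovery}
We compute in a prime field $\mathbb F$ of size $n^{\bigO(1)}$, larger than $n$ and than all weights. The \emph{$k$-sketch} of a set of signed edges is the vector of the sums $\sum_e\pm w(e)^j$ for $0\le j<2k$. It is linear. It determines the set if the set has at most $k$ edges, because any $2k$ columns of a Vandermonde matrix with $2k$ rows are independent.

As in \cite{AGM}, an edge has sign $+$ at its endpoint with the smaller ID and sign $-$ at the other. So an edge contributed by both endpoints cancels out.

\subsection{Light edges and clusters}
From now on a \emph{forest} is a set $F\subseteq E\setminus B$ such that $B\cup F$ is acyclic. For an edge set $R$, we write $F+R$ for the \MSF of $F\cup R$ in the graph with $B$ contracted.

The \emph{components of $F$ at time $t$} are the connected components of $B\cup\set{e\in F: w(e)<t}$. A node set $X$ has \emph{class} $b$ at time $t$ if $|X|\ge2^b$, or if some node of $X$ has at least $2^b$ edges of $G$ lighter than $t$. Otherwise it has class $\lfloor\log|X|\rfloor$. The class of a node is the class of its component. It never decreases with time. We write $I(v,c)$ for the time interval in which $v$ has class $c$.

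An edge $e$ is \emph{$F$-light} if its endpoints are in different components at time $w(e)$. Its \emph{level} is the smaller of the classes of these two components. Levels are at least $a$, so we ignore the classes below $a$. By Kruskal's algorithm, $F+R$ consists exactly of the $(F+R)$-light edges of $F\cup R$. Passing from $F$ to $F+R$ creates no new light edges and lowers no level.

Two disjoint components of class $c<b$ do not fit into one component of class $c$. Hence the components of class $c$, taken over all times, form disjoint chains under inclusion. The largest set in such a chain is a \emph{cluster} of class $c$. There are at most $n/2^c$ clusters of class $c$.

A node $v$ of a cluster $P$ of class $c$ \emph{contributes} to $P$ its edges with weights in $I(v,c)$. The chain of $P$ has at most one component at any time. So a contributed edge is light if and only if exactly one endpoint contributes it. We say that such an edge is \emph{at} $P$. When the nodes of $P$ add up the sketches of their contributions, they obtain the sketch of the edges at $P$.

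The \emph{record} of $v$ lists the intervals $I(v,c)$ and the names of the clusters of $v$. The records of two endpoints show whether an edge is light with level below $b$, and if so, its level and clusters.

\begin{lemma}\label{l:records}
Given an evenly distributed forest $F$, all records can be computed in $\bigO(\lambda)$ rounds.
\end{lemma}
\begin{proof}
Give weight $0$ to the edges of $B$. Reduce the degrees of $B\cup F$ to at most $3$ by splitting nodes into paths with edges of weight $0$. The new vertices are ignored when we determine classes. There are $\bigO(n)$ vertices, and each node simulates $\bigO(1)$ of them.

We run the tree contraction of Miller and Reif \cite{MR}. In step $r$, every vertex of degree at most $2$ tosses a coin. It is removed, and gets \emph{rank} $r$, if it tosses heads and no neighbour does. If it had two neighbours, they are joined by an edge that carries the larger of the two weights. Each step removes a constant fraction of the vertices in expectation, so $\bigO(\lambda)$ steps suffice. Every subtree has a unique vertex of maximum rank, its \emph{top}, because two closest such vertices would be neighbours when they were removed.

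Call $z$ an \emph{ancestor} of $v$ if $z$ is the top of the path from $v$ to $z$. Let $\beta(v,z)$ be the largest weight on this path, with $\beta(v,v)=0$. A vertex has at most one ancestor of each rank. The ancestors of $v$ are $v$ itself and the ancestors of the neighbours $u$ that $v$ had at its removal. Moreover, for $z\ne v$, the value $\beta(v,z)$ is the minimum of $\max\set{w(v,u),\beta(u,z)}$ over those neighbours $u$ that have $z$ as an ancestor. So we compute all ancestors and values $\beta$ by undoing the contraction, in $\bigO(1)$ rounds per step.

Let $X(z,t)$ be the set of all $v$ with ancestor $z$ and $\beta(v,z)<t$. It lies inside the component of $z$ at time $t$, and equals this component if $z$ is its top. Let $\sigma_c(z)$ be the time after which $X(z,t)$ has class at least $c$. We find all finite values $\sigma_c(z)$ by sorting the $\bigO(n\lambda)$ triples $(z,\beta(v,z),v)$ and taking prefix sums and minima. By Lemma~\ref{l:sum}, every $v$ learns these values for all its ancestors. Then $v$ has class at least $c$ exactly after time
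\[
\tau_c(v)=\min_z\,\max\set{\beta(v,z),\sigma_c(z)} .
\]
Thus $I(v,c)=(\tau_c(v),\tau_{c+1}(v)]$. We name a cluster by its class and its top. For the cluster of class $c$ containing $v$, the top is the ancestor $z$ of highest rank with $\beta(v,z)<\tau_{c+1}(v)$.
\end{proof}

\subsection{Sampling lemma}
In each stage, every edge gets an independent uniform \emph{label} $\rho(e)\in(0,1]$, of which $\bigO(\lambda)$ bits are used. A random forest $F$ is \emph{causal} if, with all other randomness fixed, whether $e\in F$ depends only on the labels of edges of weight at most $w(e)$.

Let $p$ be a non-increasing function of the level. A forest $F$ is \emph{saturated at rate $p$} if it contains every $F$-light edge $e$ that has level $c<b$ and $\rho(e)\le p(c)$. If $F$ is saturated at rate $p$, then so is every $F+R$.

For a cluster $P$, let $E(P,c)$ be the set of edges at $P$ that have level $c$.

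\begin{lemma}\label{l:sampling}
Let $F$ be causal and let $\pi\in(0,1]$ be fixed. With high probability, for every cluster $P$ of class $c'$ and every $c\le c'$:
\begin{enumerate}[label=(\roman*)]
\item at most $2^{c'-c}$ edges of $E(P,c)$ belong to $F$,
\item at most $2\pi|E(P,c)|+\bigO(\lambda)$ edges of $E(P,c)$ have label at most $\pi$,
\item if $F$ is saturated at a fixed rate $p$, then $|E(P,c)|=\bigO(\lambda2^{c'-c}/p(c))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each edge of $E(P,c)\cap F$ adds at least $2^c$ nodes to the current component of the chain of $P$. The sizes in this chain lie in $[2^{c'},2^{c'+1})$. This proves (i), for every forest.

For a fixed node $z$, let $E(z,c',c)$ be the set of light edges $e$ of level $c$ such that, at time $w(e)$, the component of $z$ has class $c'$ and contains an endpoint of $e$. If $z$ is in the first component of the chain of $P$, then $E(z,c',c)=E(P,c)$. Reveal the labels in the order of weight. By causality, we know whether $e\in E(z,c',c)$ before we reveal $\rho(e)$. So \eqref{e:chernoff} and a union bound over $z,c',c$ give (ii). They also show that at least $p(c)|E(P,c)|/2-\bigO(\lambda)$ edges of $E(P,c)$ have label at most $p(c)$. In a saturated forest all these edges belong to $F$, so (i) implies (iii).
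\end{proof}

\subsection{Recovery of light edges in a block}
We divide the classes $a,\dots,b-1$ into intervals called \emph{blocks}. Their width is $1$ in the first stage and $x$ in later stages. In both cases there are $\bigO(x)$ blocks.

\begin{problem}[block recovery]\label{p:block}
We are given a forest and a set of \emph{tasks}. A task consists of a block and an edge set $T$, where both endpoints of an edge know whether it is in $T$. The widths of the blocks, summed over the tasks, are $\bigO(\lambda)$. Every task satisfies the following conditions.
\begin{enumerate}[label=(\alph*)]
\item For all classes $c\le c'$ in the block and every cluster $P$ of class $c'$, we have $|E(P,c)\cap T|=\bigO(\lambda2^{c'-c})$.
\item The edges of $T$ that are at clusters of the block, but have levels below the block, are stored explicitly. Over all tasks, every node stores $\bigO(1)$ such edges.
\end{enumerate}
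For every task we have to list the \emph{wanted} edges, which are the light edges of $T$ with levels in the block.
\end{problem}

\begin{theorem}\label{t:block}
The block recovery problem can be solved in $\bigO(\lambda)$ rounds.
\end{theorem}
\begin{proof}
Compute the records, and multicast them to the holders of the stored edges. For each task and each cluster $P$ of its block, add up $\bigO(\lambda)$-sketches of the edges of $T$ contributed to $P$, and subtract the stored edges at $P$. Every node has $\bigO(\lambda)$ items, so Lemma~\ref{l:sum} applies. The result is the sketch of the wanted edges at $P$. If the blocks have width $1$, then by (a) the leader of $P$ can decode it, and we are done.

In a later stage, the multiset $E'$ of wanted edges has size $\bigO(\lambda^2n/2^a)$, so it is tiny. Choose a pilot of $E'$ with shared randomness. A cluster has $\bigO(\lambda2^x)$ wanted edges per task, so $\bigO(\lambda)$ of them are in the pilot. Its leader decodes them from a second sketch, computed in the same way. We always pass a decoded edge to an agent named after the edge and the task, which removes duplicates. We now run the preprocessing of Theorem~\ref{t:lookup}, and the leaders write the first sketches into cells. All this takes $\bigO(\lambda)$ rounds.

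Next, in all tasks in parallel, we go through the $x$ classes $c$ of the block in increasing order. When we reach $c$, all edges of lower level have been subtracted. So the sketch of a cluster $P$ of class $c$ represents $E(P,c)\cap T$, which has $\bigO(\lambda)$ edges. An agent reads and decodes it. The agent of each decoded edge looks up the records of the endpoints. If the edge is also at a cluster of a higher class of the block, the agent subtracts it from the sketch of that cluster. By (a), a cell gets $\bigO(\lambda2^x)$ requests. By Theorem~\ref{t:lookup} and Lemma~\ref{l:access}, one class takes $\bigO(x)$ rounds, so the block takes $\bigO(x^2)=\bigO(\lambda)$ rounds.
\end{proof}

\section{Minimum Spanning Forest Algorithm}\label{s:mst}

This section proves our main result.

\begin{theorem}\label{t:main}
The Minimum Spanning Forest of any weighted, undirected, $n$ node graph can be found in $\bigO(\log^{3/2}n\,\log\log n)$ rounds of the \ncclique model, \whp.
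\end{theorem}

\subsection{Top level description}
The goal of a stage is to compute a forest saturated at rate $1$.

\begin{lemma}\label{l:stage}
Let $F$ be saturated at rate $1$, and let $B'$ consist of $B$ and the edges of $F$ of level below $b$. Then $B'$ is a subforest of the \MSF. Each of its trees has at least $2^b$ nodes or spans a connected component of $G$.
\end{lemma}
\begin{proof}
An edge $e\in B'\setminus B$ leaves a component $X$ of class below $b$ at time $w(e)$. A lighter edge leaving $X$ would be light with level below $b$. It would then belong to $F$, which is impossible since $X$ is a component. So $e$ is the lightest edge leaving $X$, and it is in the \MSF.

Now let $e$ be the lightest edge of $G$ leaving a tree $\Phi$ of $B'$, and let $X$ be the component, at time $w(e)$, of its endpoint in $\Phi$. Then $X\subseteq\Phi$, so $e$ is light. Since $e\notin B'$, the class of $X$ is $b$. Hence $|X|\ge2^b$, or some node of $X$ has $2^b$ edges lighter than $e$, all of which stay in $\Phi$. In both cases $\Phi$ has at least $2^b$ nodes.
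\end{proof}

A stage has three parts.
\begin{enumerate}
\item Each node selects, among its $2^b$ lightest edges, those with label at most $2^{-b}$. This gives a set $R$ with $\bigO(\lambda)$ edges per node. We compute $F=\emptyset+R$, which is causal. Every light edge of level below $b$ is among the $2^b$ lightest edges of an endpoint, so $F$ is saturated at rate $2^{-b}$.
\item As long as the rate is $2^{-y}$ with $y>40x$, a sweep (Theorem~\ref{t:sweep}) decreases $y$ by $\lfloor y/40\rfloor$. This part is empty in the first stage.
\item We raise the rate to $1$ by doubling (Theorem~\ref{t:double}).
\end{enumerate}

\subsection{Doubling the sampling rate}
\begin{theorem}\label{t:double}
Given a causal forest saturated at rate $2^{-40x}$, we can compute a forest saturated at rate $1$ in $\bigO(x\lambda)$ rounds.
\end{theorem}
\begin{proof}
Number the blocks $0,1,\dots$ from the lowest one. Let $p_j$ be the rate that takes the value
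\[
p_j(i)=\min\set{1,\,2^{\,j-i-40x}}
\]
on block $i$. The input is saturated at rate $p_0$, and $p_j\equiv1$ for some $j=\bigO(x)$. So it is enough to get from $p_j$ to $p_{j+1}$ in $\bigO(\lambda)$ rounds.

Let $F$ be causal and saturated at rate $p_j$. For each block $i$ we create a task with $T=\set{e:\rho(e)\le p_{j+1}(i)}$. Since $p_{j+1}\le2p_j$, condition (a) of Problem~\ref{p:block} follows from Lemma~\ref{l:sampling}(ii) and (iii). For $i'<i$ we have $p_{j+1}(i)\le p_j(i')$. So all light edges of $T$ with levels below block $i$ belong to $F$. This gives condition (b), as each edge of $F$ is at two clusters at most.

Theorem~\ref{t:block} returns a set $R$ of $\sum_c\bigO(\lambda n/2^c)=\bigO(n\lambda)$ edges, and we compute $F+R$. Whether $e\in R$ depends only on $\rho(e)$ and on the edges of $F$ lighter than $e$, so $F+R$ is causal. An $(F+R)$-light edge of level $c<b$ is $F$-light with level at most $c$. If its label is at most the value of $p_{j+1}$ at level $c$, then it is in $R$, and hence in $F+R$. Thus $F+R$ is saturated at rate $p_{j+1}$.
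\end{proof}

\subsection{Sweeps}
\begin{theorem}\label{t:sweep}
Let $40x<y\le b=2a$. Given a causal forest saturated at rate $2^{-y}$, we can compute a causal forest saturated at rate $2^{-y+\lfloor y/40\rfloor}$ in $\bigO(\lambda a/x)$ rounds.
\end{theorem}

The proof takes this subsection and the next two. Let
\[
K=2^{\lfloor y/40\rfloor},\qquad p=K2^{-y},\qquad q=K^4,\qquad\mu=pq .
\]
Then $2^x\le K\le2^{a/20}$ and $\mu\le K^{-35}$.

To draw a \emph{colour sample}, give every node a uniform colour in $\mathbb Z_q$ and \emph{mark} every edge with probability $\mu$, all independently. The sample consists of the marked edges whose endpoints have the same colour. For each block $[s,s+x)$ we draw an independent colour sample $S_s$. We also put $S_b=\set{e:\rho(e)\le p}$.

We process the blocks in increasing order. Let $F$ be the current forest when we reach the block $[s,s+x)$.

\paragraph{Invariant} The forest $F$ is causal and saturated at rate $p/K$. It is independent of the colour samples of this block and of all later blocks. For every sample $S_{s'}$ with $s\le s'\le b$, the $F$-light edges of $S_{s'}$ of level below $s$ are stored explicitly. The invariant holds for $s=a$, where there is nothing to store.

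\paragraph{Single block} An edge is a \emph{core} edge if it is $F$-light with level at least $s$. A node set is \emph{small}, at a given time, if its class is below $s+x$. Let $S$ be the set of core edges of $S_s$, and let $H=F+S$. We do not compute $H$. An edge $e\in S$ is \emph{essential} if it leaves a small component of $H$ at time $w(e)$. We do the following.
\begin{enumerate}
\item Compute $F'=F+\set{\text{essential edges}}$. This is the next current forest.
\item Solve the block recovery problem for $F'$ and this block, with one task for each sample $S_{s'}$, $s<s'\le b$. Store the results.
\end{enumerate}
After the last block we add the stored edges of $S_b$ to the forest.

\begin{lemma}\label{l:same}
Let $R\subseteq S$ contain all essential edges. At every time,
\begin{enumerate}[label=(\roman*)]
\item $F+R$ and $F$ have the same components of class below $s$,
\item $F+R$ and $H$ have the same small components.
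\end{enumerate}
\end{lemma}
\begin{proof}
A component of $F$ of class below $s$ at time $t$ contains no endpoint of a core edge lighter than $t$. This gives (i).

Let $X$ be a small component of $F+R$ at time $t$, and suppose it is not a component of $H$. Then the lightest edge $e\in S$ leaving $X$ has $w(e)<t$. At time $w(e)$, the component of $H$ that contains the endpoint of $e$ in $X$ lies inside $X$, so it is small. Thus $e$ is essential and belongs to $R$, a contradiction. Conversely, a small component of $H$ contains a small component of $F+R$, and so equals it.
\end{proof}

By Lemma~\ref{l:sampling}(iii), the number of core edges at any $F$-cluster of the block is $\bigO(\lambda2^xK/p)$. This is at most
\[
D=K^3/p=K^7/\mu .
\]
In the analysis of $S_s$ we fix a forest $F$ with this property.

\begin{lemma}\label{l:few}
Let $X$ be a union of components of $F$ at time $t$, and let $X$ be small at time $t$. At most $2^{x+1}$ $F$-clusters of the block have a component of their chain inside $X$ at some time $t'\le t$. At most $D'=2K^8/\mu$ core edges of weight at most $t$ have an endpoint in $X$.
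\end{lemma}
\begin{proof}
Clusters of one class are disjoint, so there are at most $\sum_{c\ge s}|X|/2^c\le2^{x+1}$ such clusters. Each of the core edges in question is at one of them, and $2^{x+1}D\le D'$.
\end{proof}

\subsection{Sampling lemma for colour samples}
The edges of a colour sample are not independent. We show that an exploration of bounded size hardly notices this. Consider an adaptive procedure with two operations. It can \emph{scan} an edge, to learn whether it is marked. It can \emph{test} an edge known to be marked, to learn whether its endpoints have the same colour. No operation is repeated. A test is \emph{fresh} if the endpoints are not joined by a path of previously tested edges.

\begin{lemma}\label{l:fresh}
Conditioned on the past, a fresh test succeeds with probability $1/q$. If the procedure scans at most $K^{17}/\mu$ edges, then \whp only $\bigO(\lambda)$ tests are not fresh.
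\end{lemma}
\begin{proof}
Adding a constant to all colours in one connected component of the graph of tested edges changes no earlier answer. This proves the first claim.

By \eqref{e:chernoff} the procedure finds at most $3K^{17}$ marked edges, which touch at most $6K^{17}$ nodes. The graph is simple, so at most $18K^{34}\le1/\mu$ scans concern an edge whose endpoints are both touched by marked edges found earlier. By \eqref{e:chernoff}, $\bigO(\lambda)$ of these edges are marked. The other marked edges found form an acyclic graph. So the cycle space of the graph of tested edges has dimension $\bigO(\lambda)$. This dimension is the number of tests that are not fresh.
\end{proof}

In particular, scanning a fixed edge set $M$ and testing its marked edges shows that, \whp,
\begin{equation}\label{e:fixed}
\text{if } |M|\le D,\text{ then a colour sample contains }\bigO(p|M|+\lambda)\text{ edges of }M .
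\end{equation}

\begin{lemma}\label{l:colour}
With high probability, for all classes $c\le c'$ in the block and every $F'$-cluster $P$ of class $c'$, we have $|E(P,c)|=\bigO(\lambda2^{c'-c}/p)$.
\end{lemma}
\begin{proof}
Fix $z,c',c$, and let $M=E(z,c',c)$ be the set from the proof of Lemma~\ref{l:sampling}, taken for $F'$. By Lemma~\ref{l:same}, whether $e\in M$ is determined by the small components of $H$ at time $w(e)$, and all edges of $M$ are core edges.

Fix the colours and reveal the marks in the order of weight. We know whether $e\in M$ before we reveal the mark of $e$. So at least $\mu|M|/2-\bigO(\lambda)$ edges of $M$ are marked. Since $\mu=pq$, it remains to show that $M$ has $\bigO(q\lambda2^{c'-c})$ marked edges. For this we treat both the colours and the marks as unknown.

Define $\textsc{Search}(v,t)$ as follows. Let $X$ be the component of $v$ in $F$ at time $t$. While $X$ is small, scan the core edges lighter than $t$ with an endpoint in $X$, test the marked ones, and add to $X$ the components of $F$ at time $t$ reached by sampled edges. Stop when $X$ does not change or is no longer small. The search either finds the component of $v$ in $H$ at time $t$, or shows that this component is not small. By Lemma~\ref{l:few} it scans at most $D'$ edges.

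Our procedure goes through the core edges $e$ in the order of weight. It runs $\textsc{Search}(z,w(e))$, and ends if the component of $z$ is not small. If $e$ leaves this component, the procedure scans $e$. If $e$ is marked, it runs $\textsc{Search}(v,w(e))$ for the outer endpoint $v$ of $e$, and only then tests $e$. All operations before the scan of $e$ concern lighter edges. At the moment of the test, we already know whether $e\in M$. Every marked edge of $M$ is tested in this way.

Apply Lemma~\ref{l:few} to the last small component of $z$ that is found. It shows that at most $D'$ edges are scanned in total as the current edge $e$ or in the searches from $z$ that find a small component. By \eqref{e:chernoff}, at most $5K^8$ of the current edges are marked, and each of them causes one more search. Counting also the last search from $z$, the procedure scans at most $(5K^8+2)D'\le K^{17}/\mu$ edges \whp. We stop it if it reaches this limit.

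By Lemma~\ref{l:fresh}, all but $\bigO(\lambda)$ tests of edges of $M$ are fresh. An edge of $M$ that passes its test is essential and $F'$-light, so it belongs to $F'$. By Lemma~\ref{l:sampling}(i) this happens at most $2^{c'-c}$ times. By \eqref{e:chernoff} there are therefore $\bigO(q(2^{c'-c}+\lambda))$ fresh tests of edges of $M$, which completes the proof.
\end{proof}

\subsection{Finding the essential edges}
\begin{theorem}\label{t:essential}
The forest $F'$ can be computed in $\bigO(\lambda)$ rounds.
\end{theorem}
\begin{proof}
In this proof, a cluster means an $F$-cluster of the block. Let $S^*$ be the set of edges of $S$ at clusters. By \eqref{e:fixed}, $|S^*|=\bigO(K^3n/2^a)\le n/2^{32x}$.

\paragraph{Small vertex covers} Let $S(P,\gamma)$ be the set of edges of $S$ at the cluster $P$ whose endpoints have colour $\gamma$. It contains a matching of size $m$ with probability at most $(D\mu/q^2)^m=K^{-m}\le2^{-xm}$. So, for some $h=\bigO(x)$, \whp every $S(P,\gamma)$ has a vertex cover of at most $h$ nodes. Let $W(P,\gamma)$ be its lexicographically first minimum vertex cover.

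Choose shared uniform values $\alpha_r(e)\in\mathbb F$ for $1\le r\le h+\bigO(1)$. The nodes of colour $\gamma$ in $P$ compute the signed sums
\[
\sum_{e=\set{u,v}\in S(P,\gamma),\ u<v}\pm\,\alpha_r(e)\,u^iv^j\qquad\text{for all $r$ and all }0\le i,j\le h .
\]
To do so, they sum over the edges of $S_s$ that they contribute to $P$. Edges that are not light cancel out. Light edges of level below $s$ are stored, and their holders subtract them. A node is in at most $x$ clusters and has $\bigO(x^3)$ words for each. This is $\bigO(\lambda^2)$ words, which we split into $\bigO(\lambda)$ items for Lemma~\ref{l:sum}.

For a set $W$ of at most $h$ nodes, let $f(\xi)=\prod_{u\in W}(\xi-u)$. The sums above determine $\sum_e\pm\alpha_r(e)f(u)f(v)$ for every $r$. If $W$ is a vertex cover, all these values are zero. Otherwise they are independent and uniform. There are at most $|\mathbb F|^h$ sets $W$, so \whp this check is correct for all of them. Hence every node of colour $\gamma$ in $P$ learns $W(P,\gamma)$.

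\paragraph{Ports} Every node $v$, of colour $\gamma$, now considers each cluster $P\ni v$ and each $u\in W(P,\gamma)$. It \emph{reports} the edge $\set{u,v}$ to an agent if this edge is in $S_s$ and $v$ contributes it to $P$. Let $Z$ consist of the reported edges and the stored edges of $S_s$.

A reported light edge is stored or belongs to $S^*$. The covers do not depend on the marks of edges that are not light, and $\bigO(n\lambda)$ pairs $\set{u,v}$ are considered. So $\bigO(n\lambda\mu+\lambda)$ reported edges are not light. There are $\bigO(\lambda n/2^a)$ stored edges of $S_s$, by condition (a) of Problem~\ref{p:block} for the earlier blocks. Thus $Z\cup S^*$ is tiny.

A node $u$ of colour $\gamma$ is a \emph{port} of $P$ if $u\in P\cap W(P,\gamma)$. There are at most $2|S^*|$ ports. Let $\Lambda(u)$ be the set of edges of $S_s$ that $u$ contributes to the clusters of which it is a port. The \emph{list} of $u$ is $U(u)=\Lambda(u)\setminus Z$. The node $u$ knows $\Lambda(u)$, but it does not know its list. Lists have two properties.
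\begin{enumerate}[label=(P\arabic*)]
\item $U(u)\subseteq S^*$. Indeed, an edge of $\Lambda(u)$ that is not light is contributed to the same cluster by its other endpoint, which reports it. A light edge of level below $s$ is stored.
\item If $u$ contributes an edge $e\in S\setminus Z$ to a cluster $P$, then $u$ is a port of $P$ and $e\in U(u)$. Indeed, the cover contains an endpoint of $e$. If it contained the other endpoint, then $u$ would have reported $e$.
\end{enumerate}

\paragraph{Queries to a list} Choose shared random sets $E=E_0\supseteq E_1\supseteq\dots\supseteq E_{2x}$, where $E_{i+1}$ keeps each edge of $E_i$ independently with probability $1/2$. Let $A=C\lambda$ for a sufficiently large constant $C\ge6$. For every port $u$, dyadic interval $J$ of weights, $i\le2x$ and $j<8A$, we keep a cell with the value
\[
\sum_{e\in Z\cap\Lambda(u)\cap E_i,\ w(e)\in J}w(e)^j .
\]
Each edge affects $\lambda^{\bigO(1)}$ cells. We extend the record of a node by the classes in which it is a port. By Lemma~\ref{l:access} with $\kappa=n$, the agents of the edges of $Z$ can read the records and fill all cells in $\bigO(\lambda)$ rounds.

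Now every port can choose $t$ and $i$, and in $\bigO(1)$ rounds obtain the $4A$-sketch of the edges of $U(u)\cap E_i$ of weight at most $t$, all taken with sign $+$. The interval $[1,t]$ splits into $\bigO(\lambda)$ dyadic intervals. For each $j$, an $x$-ary tree of agents of constant depth adds up their cells. The port receives $8A$ words and subtracts them from the corresponding sums for $\Lambda(u)$.

The entry with $j=0$ counts edges. So by binary search, in $\bigO(\lambda)$ queries, $u$ finds a bound $t(u)$ that cuts its list down to the $4^x$ lightest edges, or keeps all of it if it is shorter. It adds $t(u)$ to its record. From now on $U(u)$ denotes the shortened list. A query with $i=2x$ reveals $U(u)\cap E_{2x}$, which has at most $A$ edges. Together these edges form a pilot for the union of all lists, and we run the preprocessing of Theorem~\ref{t:lookup}.

A port can find the $A$ lightest edges of its list, or all of them if there are fewer, with $2x+1$ queries. It does this for $U(u)\cap E_i$, for $i=2x,\dots,0$ in turn. For $i=2x$ it decodes the whole set. For $i<2x$, let $t$ be the weight of the $A$th lightest edge of $U(u)\cap E_{i+1}$, or $t(u)$ if there is no such edge. If $U(u)\cap E_i$ has at least $4A$ edges, then \whp at least $A$ of its $4A$ lightest edges are in $E_{i+1}$. So at most $4A$ edges of $U(u)\cap E_i$ have weight at most $t$. One query reveals them, and they include the edges we need.

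\paragraph{Main loop} We repeat the following $2x+1$ times. Every port finds the $A$ lightest edges of its list and passes them to agents named after these edges. Each of these agents looks up the records of both endpoints, which show whether the edge is in their lists. It deletes the edge from these lists by adding it to the corresponding cells. A cell gets at most $4^x$ requests. The lists that arise do not depend on the sets $E_i$, so the analysis of the queries applies in every iteration. One iteration takes $\bigO(x)$ rounds, and the loop takes $\bigO(\lambda)$ rounds.

\paragraph{All essential edges are found} With high probability, any $k\le4^x$ nodes span fewer than $\lambda k$ marked edges. Indeed, this fails with probability at most
\[
\sum_{1\le k\le4^x}n^k(k^2\mu)^{\lambda k}\le\sum_{k\ge1}\left(n\,2^{-31x\lambda}\right)^k .
\]

Let $e\notin Z$ be an essential edge, with endpoints of colour $\gamma$. Let $X$ be a small component of $H$ at time $w(e)$ that $e$ leaves. Call an edge \emph{early} if its weight is at most $w(e)$. Let $Y$ be the set of nodes of colour $\gamma$ in $X$ whose lists currently contain an early edge.

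Consider first the lists before they were shortened. By (P2), $e$ is in the list of its endpoint in $X$. Every node of $Y$ lies in $W(P,\gamma)$ for one of the clusters $P$ counted in Lemma~\ref{l:few}. So $|Y|\le2^{x+1}h\le4^x$. Let $e'\ne e$ be an early edge in the list of a node of $Y$. By (P1), $e'\in S$, so both its endpoints are in $X$. Since $e'$ is a core edge and $X$ is small, both endpoints contribute $e'$ to clusters of the block. By (P2), $e'$ is in both their lists, so both are in $Y$. Therefore the list of a node of $Y$ has at most $|Y|$ early edges, and shortening removes none of them.

The loop deletes an edge from both lists at once. So before every iteration, each remaining early edge in the lists of $Y$, other than $e$, is a marked edge with both endpoints in the current set $Y$. If $Y\ne\emptyset$, its lists thus have at most $2\lambda|Y|+1\le A|Y|/2$ early entries in total. A node with at most $A$ early entries leaves $Y$ in this iteration, so at most half of $Y$ remains. After $2x+1$ iterations $Y$ is empty, and so $e$ has been found.

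Let $R$ be the set of all core edges that were reported or found in the loop. We compute $F+R$ and its records. By Lemma~\ref{l:same}(ii), the essential edges are exactly the edges of $R$ that are $(F+R)$-light with level below $s+x$. One more \MSF computation gives $F'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sweep}]
Consider one block. Its first step takes $\bigO(\lambda)$ rounds by Theorem~\ref{t:essential}. Whether an edge $e$ is essential depends on the labels only through the edges of $F$ lighter than $e$, so $F'$ is causal. It is saturated at rate $p/K$, and it is independent of the later colour samples.

The second step has at most $a/x\le x$ tasks, each of width $x$. Condition (a) of Problem~\ref{p:block} follows from Lemma~\ref{l:colour}, together with \eqref{e:fixed} for the later colour samples and Lemma~\ref{l:sampling}(ii) for $S_b$. By Lemma~\ref{l:same}(i), $F$ and $F'$ have the same light edges of level below $s$. These are stored by the invariant. Over all samples there are $\bigO(x\lambda n/2^a)\le n$ of them, and we spread them evenly, so condition (b) holds. By Theorem~\ref{t:block}, the second step takes $\bigO(\lambda)$ rounds and restores the invariant.

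After the $a/x$ blocks we know all light edges that have level below $b$ and label at most $p$. Adding them gives a causal forest saturated at rate $p$, as in the proof of Theorem~\ref{t:double}.
\end{proof}

\subsection{Summary of the Minimum Spanning Forest algorithm}
\begin{proof}[Proof of Theorem~\ref{t:main}]
We start with $B=\emptyset$ and run the first stage. We then run the stages with $a=40x,80x,160x,\dots$ as long as $a\le\lambda$. The last stage has $2^b>n$, so by Lemma~\ref{l:stage} it returns the \MSF. We root its trees and send every edge to its lower endpoint. Each node receives at most one edge.

A sweep decreases $y$ by at least $y/80$, so a stage has $\bigO(\log\lambda)$ sweeps. By Theorems~\ref{t:double} and~\ref{t:sweep}, a stage takes
\[
\bigO\!\left(x\lambda+\frac{a}{x}\,\lambda\log\lambda\right)
\]
rounds. There are $\bigO(\log\lambda)$ stages, and their values of $a$ add up to $\bigO(\lambda)$. The total is $\bigO(x\lambda\log\lambda)=\bigO(\log^{3/2}n\,\log\log n)$ rounds. The analysis uses $n^{\bigO(1)}$ events, each of which holds \whp. Finally, Lemma~\ref{l:newman} removes the shared randomness.
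\end{proof}

\section{Conclusions}
The exact \MSF can be computed in the \ncclique with far fewer than $\log n$ aggregations over components. The exponent $3/2$ comes from balancing two costs. A sweep advances by $x$ classes per global step, but needs a sampling rate of $2^{-\Omega(x)}$. Getting from that rate to $1$ then takes $\Theta(x)$ doubling steps.

Graphs with $\bigO(n\log n)$ evenly distributed edges need only $\bigO(\log n)$ rounds, and we do not know whether this is possible for all graphs. It would also be interesting to obtain our bound with near-linear local computation.

\begin{thebibliography}{99}
\bibitem{AGM} K.~J. Ahn, S.~Guha, and A.~McGregor. Analyzing graph structure via linear measurements. In \emph{SODA}, 2012.
\bibitem{Aug} J.~Augustine, M.~Ghaffari, R.~Gmyr, K.~Hinnenthal, F.~Kuhn, J.~Li, and C.~Scheideler. Distributed computation in node-capacitated networks. In \emph{SPAA}, 2019. arXiv:1805.07294.
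\bibitem{Bec} F.~Becker, M.~Matamala, N.~Nisse, I.~Rapaport, K.~Suchan, and I.~Todinca. Adding a referee to an interconnection network: What can(not) be computed in one round. In \emph{IPDPS}, 2011.
\bibitem{Chi} R.~Chitnis, G.~Cormode, H.~Esfandiari, M.~Hajiaghayi, A.~McGregor, M.~Monemizadeh, and S.~Vorotnikova. Kernelization via sampling with applications to finding matchings and related problems in dynamic graph streams. In \emph{SODA}, 2016.
\bibitem{CHL} K.~W. Chong, Y.~Han, and T.~W. Lam. Concurrent threads and optimal parallel minimum spanning trees algorithm. \emph{J. ACM}, 48(2), 2001.
\bibitem{Col} R.~Cole. Parallel merge sort. \emph{SIAM J. Comput.}, 17(4), 1988.
\bibitem{Czu} A.~Czumaj, J.~\L\k{a}cki, A.~M\k{a}dry, S.~Mitrovi\'c, K.~Onak, and P.~Sankowski. Round compression for parallel matching algorithms. In \emph{STOC}, 2018.
\bibitem{FHS} M.~Feldmann, K.~Hinnenthal, and C.~Scheideler. Fast hybrid network algorithms for shortest paths in sparse graphs. In \emph{OPODIS}, 2020.
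\bibitem{HKI} S.~Hiraoka, N.~Kitamura, and T.~Izumi. Improved (minimum) spanning tree construction in the HYBRID model. arXiv:2611.27145, 2026.
\bibitem{JN} T.~Jurdzi\'nski and K.~Nowicki. MST in $O(1)$ rounds of congested clique. In \emph{SODA}, 2018.
\bibitem{KKT} D.~R. Karger, P.~N. Klein, and R.~E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{J. ACM}, 42(2), 1995.
\bibitem{KKuT} V.~King, S.~Kutten, and M.~Thorup. Construction and impromptu repair of an MST in a distributed network with $o(m)$ communication. In \emph{PODC}, 2015.
\bibitem{Lot} Z.~Lotker, B.~Patt-Shamir, E.~Pavlov, and D.~Peleg. Minimum-weight spanning tree construction in $O(\log\log n)$ communication rounds. \emph{SIAM J. Comput.}, 35(1), 2005.
\bibitem{MR} G.~L. Miller and J.~H. Reif. Parallel tree contraction and its application. In \emph{FOCS}, 1985.
\bibitem{New} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inf. Process. Lett.}, 39(2), 1991.
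\bibitem{Now} K.~Nowicki. Random sampling applied to the MSF problem in the Node Congested Clique model. arXiv:1807.08738, 2018.
\bibitem{PS} S.~V. Pemmaraju and V.~B. Sardeshmukh. Super-fast MST algorithms in the congested clique using $o(m)$ messages. In \emph{FSTTCS}, 2016.
\bibitem{TV} R.~E. Tarjan and U.~Vishkin. An efficient parallel biconnectivity algorithm. \emph{SIAM J. Comput.}, 14(4), 1985.
\end{thebibliography}

\end{document}
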